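\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title[A four-thirds Arrhenius law for adaptive SGD]{A four-thirds Arrhenius law for adaptive SGD: the role of second momentum fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

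\begin{abstract}
We study the time that RMSprop, and Adam with fixed first momentum factor, need to leave a local minimum when the learning rate is small. Callisti, Romito and Triggiano identified an additional noise that drives the second momentum. We show that the large deviations of this noise change the Arrhenius law. For a class of state-dependent mini-batch noises, in any dimension, the escape exponent has order $B^{2/3}+B/\log(1/\epsilon)$, where $B$ is the batch size and $\epsilon$ the stabilising constant. For Gaussian noise we find the sharp constant in dimension one, and for strongly convex wells in every dimension. When the first term dominates, the barrier height enters with the power $4/3$. The effective SDEs, with or without the additional Brownian motion, then give exponents of the wrong order.
\end{abstract}
\maketitle

\section{Introduction}

A stochastic optimiser that has settled near a local minimum is eventually driven away by its own sampling noise. The time this takes is a basic measure of the stability of the minimum. For Stochastic Gradient Descent (SGD) with learning rate $\eta$ and Gaussian noise of variance $1/B$, the number $T$ of steps needed to cross a barrier of height $H$ obeys the Arrhenius law $\log\E T\approx 2HB/\eta$.

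RMSprop \cite{TH} and Adam \cite{KB} divide the gradient by $\sqrt v+\epsilon$, where the second momentum $v$ is a moving average of squared gradients with factor $\beta_2$. If $v$ is replaced by its equilibrium value $1/B$ and $\epsilon$ is neglected, one is back to SGD with a different learning rate, and the prediction is $\log\E T\approx 2H\sqrt B/\eta$.

The second momentum is itself random. Callisti, Romito and Triggiano \cite{CRT} showed that its fluctuations appear in the effective stochastic differential equation (SDE) as a Brownian motion independent of the one driving the parameters. On bounded time intervals this is a small correction. We ask what it does on long ones: \emph{can the algorithm use this second noise to leave a minimum, and does this change the Arrhenius law?}

The answer to both questions is yes. We work in the ballistic regime of \cite{CRT}, where $1-\beta_2$ is proportional to $\eta$. For large batches and sufficiently small $\epsilon$, the one-dimensional law is
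\begin{equation}\label{eq:law}
  \log\E T\approx\frac34\,(1-\beta_2)^{1/3}\Bigl(\frac H\eta\Bigr)^{4/3}B^{2/3},
\end{equation}
whatever the shape of the well. This rate is achieved in two stages. First the sampled gradients stay abnormally small for a long time, so that $v$ collapses while the parameters remain at the minimum. Then the algorithm crosses the well in a short burst, with a very large effective learning rate.

\subsection{Related work}

The classical theory of exit problems is in \cite{FW}, and it has been applied to SGD in \cite{HZXH,AIMM}, among others. Large deviations are used in \cite{GH} to study spikes of SGD.

For adaptive methods, the closest result we know is due to Xie, Wang, Zhang, Sato and Sugiyama \cite{XWZSS}. They replace the second momentum by its expectation and use a quasi-equilibrium diffusion approximation, obtaining an exponent proportional to $H\sqrt B/\eta$. We prove a law of this form for the discrete one-dimensional algorithm when $(1-\beta_2)H\sqrt B/\eta$ is small, and show that it fails when this number is large. Escape under heavy-tailed noise is studied in \cite{ZFM} through a L\'evy-driven model.

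Following \cite{LTE}, SDEs for adaptive methods were derived in \cite{MLPA,CLI,CRT}. Of these, only \cite{CRT} has noise in the equation for $v$. The approximation theorems in these works have polynomial errors on bounded time intervals, so our results on exponentially rare events do not contradict them.

Two ingredients of the mechanism are familiar. Spikes of adaptive methods near stationary points are analysed, for deterministic dynamics, in \cite{MWE}. The bound \eqref{eq:budget} below, which controls squared steps by the growth of $\log v$, is a standard tool in convergence proofs, see \cite{DBBU}. Lower tail estimates for $v$ are also used to prove convergence in \cite{DJ}. Our general tools, exponential supermartingales and changes of measure, are classical \cite{FW,DE}.

\subsection{Limitations and further developments}

We first let $\eta\to0$, and then $B\to\infty$ and $\epsilon\to0$ at arbitrary relative speed. We obtain exponents and not prefactors. The sharp constants require isotropic Gaussian noise. For a general well in dimension $d\geq2$ we only place the constant between two bounds, each of which is attained.

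Our mini-batch noise has a density, which corresponds to online sampling and excludes finite datasets. For Adam we omit the bias correction and keep $\beta_1$ fixed. The scaling of \cite{CRT} in which $1-\beta_1$ is also proportional to $\eta$ is not covered.

\subsection{Contributions}
The results of the paper are the following.
\begin{enumerate}
\item We determine the order of the escape exponent for non-Gaussian, correlated and state-dependent mini-batch noise (Theorem~\ref{t:batch}).
\item For Gaussian noise in dimension one we find its exact asymptotics, including the whole crossover from the square root law to \eqref{eq:law} (Theorem~\ref{t:one} and Proposition~\ref{p:regimes}).
\item We find the optimal bounds on the constant in dimension $d$, and its value for strongly convex wells (Theorem~\ref{t:dim}).
\item We show that the SDE of \cite{CRT} underestimates the exponent by an unbounded factor. For very small $\epsilon$, the SDE without noise in $v$ overestimates it by an unbounded factor (Theorem~\ref{t:sde}).
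\end{enumerate}

\subsection{A toy model}\label{s:toy}

The price of a small second momentum can be computed on a flat loss. Let $u_{k+1}=(1-\delta)u_k+\delta\xi_k^2$, with independent standard Gaussian $\xi_k$. In equilibrium $u$ has the law of $\delta\sum_j(1-\delta)^j\xi_j^2$. Hence, for $q\leq0$, $\delta\log\E e^{qu/\delta}$ converges as $\delta\to0$ to
\[
  \Lambda(q)=\int_0^\infty\chi(qe^{-t})\,dt=\tfrac12\operatorname{Li}_2(2q),
  \qquad\text{where }\chi(q)=-\tfrac12\log(1-2q).
\]
The probability that $u\leq a$ therefore has exponential order $e^{-U(a)/\delta}$, with
\begin{equation}\label{eq:U}
  U(a)=\sup_{q\leq0}\{qa-\Lambda(q)\},\qquad 0<a\leq1.
\end{equation}
Near $a=1$ we have $U(a)\approx\frac12(1-a)^2$, which is the rate function of the Brownian model $du=(1-u)\,dt+\sqrt{2\delta}\,dW$. That model reaches zero at the finite cost $\frac12$. The discrete dynamics pays instead
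\begin{equation}\label{eq:Uasy}
  U(e^{-2y})=(1+o(1))\,y^2\qquad\text{as }y\to\infty.
\end{equation}
This square is the source of the exponent $4/3$.

\section{Preliminaries}

Let $f:\R^d\to\R$ be the loss and $g_k$ the gradient sampled at $\theta_k$. We write $\odot$ for the component-wise product and $\one=(1,\dots,1)$. Scalar functions act on vectors component-wise, and $\Fc_k=\sigma(g_0,\dots,g_{k-1})$.

\begin{definition}[RMSprop and Adam]
Given $\eta,\epsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\iota\in\{0,1\}$, let
\begin{equation}\label{eq:alg}
\begin{cases}
  m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\\
  v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^{\odot2},\\
  \theta_{k+1}=\theta_k-\eta\,m_{k+1}\odot(\sqrt{v_{k+\iota}}+\epsilon)^{-1}.
\end{cases}
\end{equation}
\end{definition}

RMSprop is the case $\beta_1=0$. The convention of \cite{CRT} is $\iota=0$, and the usual implementation has $\iota=1$. Throughout, $\beta_1$ and $\iota$ are fixed, and
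\[
  \delta:=1-\beta_2=\lambda\eta,\qquad\sigma:=B^{-1/2}.
\]

\begin{assumption}[Well Condition]\label{a:well}
The loss $f$ is $C^2$. The set $D\subset\R^d$ is bounded and is the interior of its closure. There is exactly one critical point $\theta_*$ of $f$ in $D$, and
\[
  0=f(\theta_*)<H:=\min_{\partial D}f.
\]
The closure of $\{\theta\in D:f(\theta)<H\}$ meets $\partial D$.
\end{assumption}

This condition is always in force. It allows saddle points on $\partial D$ and degenerate Hessians. We consider two models of noise.

\begin{assumption}[Gaussian Noise]\label{a:gauss}
$g_k=\nabla f(\theta_k)+\sigma\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors.
\end{assumption}

\begin{assumption}[Mini-Batch Noise]\label{a:batch}
Given $\Fc_k$, the vector $g_k$ is the average of $B$ independent samples with density $p_{\theta_k}$. For $\theta$ in a neighbourhood of $\bar D$, the density $p_\theta$ is supported in $[-1,1]^d$, has mean $\nabla f(\theta)$ and depends continuously on $\theta$ in $L^1$. For some $M\geq2$ it satisfies $p_\theta\leq M$ everywhere and $p_\theta\geq1/M$ on $[-1/M,1/M]^d$.
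\end{assumption}

Any other bound on the samples reduces to this one by rescaling $f$ and $\epsilon$.

\begin{definition}
Start \eqref{eq:alg} from $\theta_0=\theta_*$, $m_0=0$, $v_0=\sigma^2\one$, and let $T=\inf\{k:\theta_k\notin D\}$. The \emph{escape exponents} are
\[
  V_-=\liminf_{\eta\to0}\delta\log\E T,\qquad V_+=\limsup_{\eta\to0}\delta\log\E T,
\]
where $\lambda$, $\sigma$ and $\epsilon$ are kept fixed.
\end{definition}

From now on $o(\cdot)$, $O(\cdot)$, $\sim$ and $\asymp$ refer to the limit $(\sigma,\epsilon)\to(0,0)$, with no relation imposed between $\sigma$ and $\epsilon$. The symbol $\asymp$ means that the ratio stays between two positive constants. Unless otherwise stated, $\lambda$ is fixed. We use the rescaled quantities
\begin{equation}\label{eq:scaled}
  u=\frac v{\sigma^2},\qquad G=\frac{\nabla f}\sigma,\qquad h=\frac{\lambda H}\sigma,\qquad\rho=\frac\epsilon\sigma,\qquad P(u)=\frac1{\sqrt u+\rho},
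\end{equation}
and we set
\begin{equation}\label{eq:ystar}
  L=\log\frac h\rho=\log\frac{\lambda H}\epsilon,\qquad y_*=\min\{L,\tfrac12h^{2/3}\}.
\end{equation}

\section{The escape mechanism: a heuristic derivation}

Consider Gaussian noise and use the time $t=k\delta$. Suppose that around time $t$ the rescaled gradients $g_k/\sigma$ have empirical mean $\mu(t)$ and component-wise empirical variance $s(t)$, in place of $G(\theta)$ and $\one$. The algorithm then follows
\begin{equation}\label{eq:control}
  \lambda\dot\theta=-P(u)\odot\mu,\qquad\dot u=\mu^{\odot2}+s-u.
\end{equation}
The probability of this behaviour is roughly $e^{-J/\delta}$, where the \emph{cost} $J$ is
\begin{equation}\label{eq:cost}
  J=\int\Bigl(\tfrac12|\mu-G(\theta)|^2+\sum_{i=1}^dj(s_i)\Bigr)dt,\qquad j(s)=\tfrac12(s-1-\log s).
\end{equation}
The controls $\mu$ and $s$ correspond to the two Brownian motions of \cite{CRT}.

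Take $d=1$ and $\epsilon=0$. By \eqref{eq:control}, $\lambda^2\dot\theta^2=\mu^2/u\leq1+\dot u/u$, so that
\begin{equation}\label{eq:budget}
  \lambda^2\int_0^t\dot\theta^2\leq t+\log\frac{u(t)}{u(0)}.
\end{equation}
A fast motion thus requires $u$ to grow by a large factor. It is much cheaper to start from a small $u$ than to end with a large one. Lowering $u$ to $e^{-2y}$ costs about $y^2$ by \eqref{eq:Uasy}, and allows a short burst with $\lambda^2\int\dot\theta^2\approx2y$. During the burst $\mu$ is negligible compared with $G$, so the cost is $\frac12\int G^2$. Since $h=\lambda\int G\dot\theta$, the Cauchy--Schwarz inequality shows that the best value of this cost is $h^2/(4y)$.

When $\epsilon>0$, nothing is gained by pushing $\sqrt v$ below $\epsilon$, which restricts $y$ to be at most about $L$. We are led to
\begin{equation}\label{eq:Phiinf}
  \Phi_\infty:=\min_{0<y\leq L}\Bigl(y^2+\frac{h^2}{4y}\Bigr)=y_*^2+\frac{h^2}{4y_*}\asymp\frac{h^2}{y_*}\asymp h^{4/3}+\frac{h^2}L .
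\end{equation}
The argument above is only a guide, and all proofs are in Section~\ref{s:app}. Our first theorem says that it predicts the right order well beyond Gaussian noise.

\begin{theorem}\label{t:batch}
Under Assumption~\ref{a:batch}, in every dimension,
\[
  V_\pm\asymp B^{2/3}+\frac B{\log(1/\epsilon)}.
\]
\end{theorem}

\section{Sharp escape exponents for adaptive algorithms}

We now turn to Gaussian noise. For $n=1,2$ let $I_n(a,b)=\int_a^bP(u)^n\,du$. With $U$ as in \eqref{eq:U}, define
\begin{equation}\label{eq:Phi}
  \Phi(h,\rho)=\inf_{0<a\leq1,\ b>a}\Bigl\{U(a)+\frac{(h+I_1(a,b))^2}{2I_2(a,b)}\Bigr\}.
\end{equation}
Here $a$ and $b$ are the values of $u$ at the beginning and at the end of the burst. An explicit parametrisation of the optimal pair is given in \eqref{eq:param}.

\begin{theorem}\label{t:one}
Let $d=1$ and let Assumption~\ref{a:gauss} hold. For every $\lambda_0>0$, uniformly in $\lambda\in(0,\lambda_0]$,
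\[
  V_\pm\sim\Phi(h,\rho).
\]
\end{theorem}

\begin{proposition}\label{p:regimes}
If $h<1$, then
\[
  2(1+\rho)h\leq\Phi(h,\rho)\leq\frac{2(1+\rho)h}{1-h}.
\]
If $\lambda$ is fixed, so that $h\to\infty$, then $\Phi(h,\rho)\sim\Phi_\infty$.
\end{proposition}

In terms of the original parameters, $\log\E T\approx V_\pm/\delta$ has three regimes:
\[
  \log\E T\approx
  \begin{cases}
    2H(\sqrt B+\epsilon B)/\eta, & h\ll1,\\[2pt]
    \frac34(1-\beta_2)^{1/3}(H/\eta)^{4/3}B^{2/3}, & 1\ll h^2\leq8L^3,\\[2pt]
    (1-\beta_2)(H/\eta)^2B/(4L), & h^2\gg L^3.
  \end{cases}
\]
The first is the Arrhenius law with frozen preconditioner. In the third, $\epsilon$ affects the leading order even when it is much smaller than the noise. For $\epsilon=10^{-8}$ and $\lambda H=1$, the condition $h^2\leq8L^3$ holds up to $B\approx5\cdot10^4$.

In higher dimension each coordinate has its own second momentum. Since the cost is superlinear in $h$, it pays to share the climb among the coordinates, if the geometry allows it.

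\begin{theorem}\label{t:dim}
Under Assumption~\ref{a:gauss}, for every $d\geq1$,
\[
  (1-o(1))\,d\,\Phi(h/d,\rho)\leq V_-\leq V_+\leq(1+o(1))\,\Phi(h,\rho).
\]
Both bounds are attained.
\begin{enumerate}
\item If $f$ is strongly convex and $D=\{f<H\}$, then $V_\pm\sim d\,\Phi(h/d,\rho)$.
\item If $f(\theta)=\sum_if_i(\theta_i)$ and $D=\prod_iD_i$, where each $(f_i,D_i)$ satisfies Assumption~\ref{a:well}, then $V_\pm\sim\Phi(h,\rho)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $f=\frac12|\theta|^2$, the unit ball and the cube $(-1,1)^d$ have the same barrier, and hence the same exponent for SGD. For \eqref{eq:alg}, in the regime $h^2\leq8L^3$, the exponent of the cube is asymptotically $d^{1/3}$ times that of the ball.
\end{remark}

We finally compare with the continuous models. Let $d=1$, $\lambda=1$, and let $f$ be smooth with bounded derivatives. For the noise of Assumption~\ref{a:gauss}, the order-2 equation of \cite{CRT} for RMSprop has the form
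\begin{equation}\label{eq:sde2}
\begin{cases}
  d\theta_t=-\bigl(\sqrt{\phi(v_t)}+\epsilon\bigr)^{-1}\bigl(f'(\theta_t)\,dt-\sqrt\eta\,\sigma\,dW_t\bigr)+\eta\,r_1\,dt,\\
  dv_t=\bigl(f'(\theta_t)^2+\sigma^2-v_t+\eta\,r_2\bigr)dt+\sqrt\eta\bigl(-2\sigma f'(\theta_t)\,dW_t+\sqrt2\,\sigma^2\,dW'_t\bigr).
\end{cases}
\end{equation}
Here $W$ and $W'$ are independent Brownian motions. The corrections $r_1,r_2$ are smooth functions of $(\theta,v)$, bounded by a multiple of $1+|v|$, whose expressions play no role. The regularisation $\phi$ is smooth and bounded below by a positive constant. We take it non-decreasing and equal to the identity on $[\epsilon^2,\infty)$, so that it changes the preconditioner by a factor of at most two.

Removing the corrections and the noise in the second equation gives the model of \cite{CLI},
\begin{equation}\label{eq:sde1}
\begin{cases}
  d\theta_t=-(\sqrt{v_t}+\epsilon)^{-1}\bigl(f'(\theta_t)\,dt-\sqrt\eta\,\sigma\,dW_t\bigr),\\
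  dv_t=\bigl(f'(\theta_t)^2+\sigma^2-v_t\bigr)dt.
\end{cases}
\end{equation}
Start both equations from $(\theta_*,\sigma^2)$. Let $V^{(2)}_\pm$ be the escape exponents of \eqref{eq:sde2} and $V^{(1)}_\pm$ those of \eqref{eq:sde1}.

\begin{theorem}\label{t:sde}
We have
\[
  V^{(2)}_+\leq\tfrac12+O(\epsilon B),\qquad V^{(1)}_-\geq(1-o(1))\frac{H^2B}{2\log B}.
\]
Consequently $V^{(2)}_+/V_-\to0$. If $\log(1/\epsilon)/\log B\to\infty$, then also $V^{(1)}_-/V_+\to\infty$.
\end{theorem}

\begin{remark}
It is observed in \cite{CRT} that the second momentum in \eqref{eq:sde2} can become negative, although rarely. This is what produces the first bound. Reaching $v=0$ costs $\frac12$, far less than a true escape, and from there \eqref{eq:sde2} leaves the well cheaply.
\end{remark}

\section{Appendix}\label{s:app}

\subsection{Details on the functions $U$ and $\Phi$}

The derivative $\Lambda'(q)=\chi(q)/q$ increases from $0$ to $1$ on $(-\infty,0)$. Write $1-2q=z^2$ with $z>1$. Legendre duality gives
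\begin{equation}\label{eq:az}
  a(z):=\Lambda'(q)=\frac{2\log z}{z^2-1},\qquad U'(a(z))=\frac{1-z^2}2,\qquad U(a(z))=-\log z-\Lambda(q).
\end{equation}
In particular $U$ is decreasing, and $U(1)=0$. As $z\to\infty$, $-\Lambda(q)/\log^2z\to1$ and $-\log a(z)/\log z\to2$, which proves \eqref{eq:Uasy}. For $\kappa>0$ set
\[
  w_\kappa(u)=\frac12\int_u^\infty\kappa P(x)\bigl(\kappa P(x)-2\bigr)_+\,dx,\qquad
  \Psi(\kappa)=\sup_{0<a\leq1}\{w_\kappa(a)-U(a)\}\geq0.
\]

\begin{lemma}\label{l:dual}
For all $h,\rho>0$ there are $\kappa>2$ and $0<a<1<b$ such that, with $I_n=I_n(a,b)$,
\[
  \kappa P(b)=2,\qquad h=\kappa I_2-I_1\geq\tfrac12\kappa I_2,\qquad
  \Phi(h,\rho)=U(a)+\tfrac12\kappa^2I_2=\kappa h-\Psi(\kappa).
\]
Moreover $b\leq\kappa^2/4$ and $\log(1/a)\leq\kappa^2$. If $\sigma h$ stays bounded, then $\sigma\kappa\to0$.
\end{lemma}

\begin{proof}
For every admissible pair $(a,b)$ in \eqref{eq:Phi} and every $\kappa>0$,
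\begin{equation}\label{eq:weak}
  \frac{(h+I_1)^2}{2I_2}\geq\kappa(h+I_1)-\frac{\kappa^2}2I_2\geq\kappa h-w_\kappa(a).
\end{equation}
Hence $\Phi\geq\kappa h-\Psi(\kappa)$. Both inequalities in \eqref{eq:weak} are equalities when $h=\kappa I_2-I_1$ and $\kappa P(b)=2$. For $z>1$ put
\begin{equation}\label{eq:param}
  a=a(z),\qquad\kappa=\kappa(z)=(1+z)(\sqrt a+\rho),\qquad\sqrt b=\tfrac12\kappa-\rho.
\end{equation}
With $z=e^{2t}$ we have $(1+z)^2a(z)=4t\coth t$, which increases from $4$ to $\infty$. So $\kappa(z)$ increases from $2(1+\rho)$ to $\infty$, and $b$ from $1$ to $\infty$.

By \eqref{eq:az}, the derivative of $w_\kappa-U$ at $a(z')$ has the sign of $1+z'-\kappa P(a(z'))$, which is the sign of $\kappa(z')-\kappa$. Therefore the supremum defining $\Psi(\kappa(z))$ is attained at $a(z)$. The same argument shows that $\Psi(2(1+\rho))=0$.

The quantity $\kappa I_2-I_1=\int_a^bP(\kappa P-1)$ is continuous in $z$ and tends to $0$ as $z\downarrow1$. Since $\kappa P\geq2$ on $[a,b]$, it is at least $\frac12\kappa I_2\geq I_1$, so it tends to $\infty$ with $z$. It thus equals $h$ for some $z$, and the identities follow.

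The bound on $b$ is clear. Since $a\geq z^{-2}$ and $\kappa^2\geq(1+z)^2a\geq2\log z$, we get $\log(1/a)\leq\kappa^2$. Finally,
\[
  \sigma h\geq\frac{\sigma\kappa}2I_2(1,b)=\frac{\sigma\kappa}2\int_{\sigma^2}^{(\sigma\kappa/2-\epsilon)^2}\frac{dv}{(\sqrt v+\epsilon)^2},
\]
and the right-hand side diverges along any sequence on which $\sigma\kappa$ is bounded away from zero.
\end{proof}

We record two further facts. The first is immediate from \eqref{eq:Phi} and the second is a direct integration:
\begin{gather}
  c^2\Phi(h,\rho)\leq\Phi(ch,\rho)\leq\Phi(h,\rho)\qquad\text{for }0<c\leq1,\label{eq:scaling}\\
  -2\leq I_2(a,b)-2\log\frac{\sqrt b+\rho}{\sqrt a+\rho}\leq0.\label{eq:I2}
\end{gather}

\begin{proof}[Proof of Proposition~\ref{p:regimes}]
Let $\kappa,a,b$ be given by Lemma~\ref{l:dual}. The bound $\Phi\geq2(1+\rho)h$ follows from \eqref{eq:weak} and $\Psi(2(1+\rho))=0$. The upper bound follows from $\Phi\leq\kappa h$ and
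\[
  h\geq I_1(1,b)\geq\frac{\sqrt b-1}{\sqrt b+\rho}=1-\frac{2(1+\rho)}\kappa.
\]

Now fix $\lambda$, so that $h$, $L$ and $y_*$ diverge. Test \eqref{eq:Phi} with $\sqrt{a'}=\min\{1,he^{-y_*}\}$ and $\sqrt{b'}=h/y_*$. Then $I_1(a',b')\leq2\sqrt{b'}=o(h)$ and $U(a')\leq U(e^{-2y_*})\sim y_*^2$. Since $\rho\leq he^{-y_*}$, \eqref{eq:I2} gives $I_2(a',b')\geq2y_*-O(\log y_*)$. Hence $\Phi\leq(1+o(1))\Phi_\infty=o(h^2)$.

Conversely, let $y=I_2(a,b)/2$. Then $\Phi\geq U(a)+h^2/(4y)$, so $y\to\infty$ and $\kappa\leq h/y\leq h$. By \eqref{eq:I2}, $y\leq\log(h/(\sqrt a+\rho))$, so $y\leq L$ and $a\leq h^2e^{-2y}$. If $y\geq\sqrt h$, then \eqref{eq:Uasy} gives $U(a)\geq(1-o(1))y^2$. Otherwise $y^2\leq h=o(\Phi_\infty)$. In both cases $\Phi\geq(1-o(1))\Phi_\infty$.
\end{proof}

\subsection{Setting of the proofs}

Two limits are involved, so we use two kinds of constants. The constants $c,C>0$ do not depend on $\sigma$, $\epsilon$ or $\delta$. The constant $C_*$ may depend on all parameters except $\delta$, and $o_\delta(1)$ refers to $\delta\to0$ with all other parameters fixed.

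Put $\bar g_k=g_k/\sigma$ and $\bar m_k=m_k/\sigma$. In the variables \eqref{eq:scaled},
\[
  \theta_{k+1}=\theta_k-\frac\delta\lambda P(u_{k+\iota})\odot\bar m_{k+1},\qquad u_{k+1}=u_k+\delta(\bar g_k^{\odot2}-u_k).
\]
With $\hat\beta=\beta_1/(1-\beta_1)$, and for $\delta\leq1-\beta_1$, we have
\begin{gather}
  \bar m_{k+1}+\hat\beta(\bar m_{k+1}-\bar m_k)=\bar g_k,\qquad|P(u_{k+1})-P(u_k)|\leq C_*\sqrt\delta\,(1+|\bar g_k|),\label{eq:parts}\\
  |\bar m_{k+1}|^2\leq\beta_1|\bar m_k|^2+(1-\beta_1)|\bar g_k|^2,\qquad\delta|\bar m_k|^2\leq\textstyle\sum_iu_{k,i}.\label{eq:m}
\end{gather}
The bound on $P$ holds because $-\delta\sqrt{u_{k,i}}\leq\sqrt{u_{k+1,i}}-\sqrt{u_{k,i}}\leq\sqrt\delta|\bar g_{k,i}|$ and $\rho>0$. The last inequality follows by induction from $m_0=0$.

\subsection{Lower bounds}

We treat the two noises together. Fix $\gamma\in(0,\frac14)$ and, for $\kappa\geq2$, set
\[
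  (\kappa',\nu)=
  \begin{cases}
    ((1-\gamma)\kappa,\ 1)&\text{under Assumption~\ref{a:gauss}},\\
    (\kappa/4,\ 1/d)&\text{under Assumption~\ref{a:batch}}.
  \end{cases}
\]
Let $\bar g$ be the rescaled gradient sampled at $\theta\in D$. If $X_i$ is a function of $\bar g_i$, then
\begin{equation}\label{eq:holder}
  \log\E e^{\nu\sum_iX_i}\leq\nu\sum_i\log\E e^{X_i},
\end{equation}
by independence in the first case and by H\"older's inequality in the second. For Gaussian noise, $p\in\R$ and $q<\frac12$,
\begin{equation}\label{eq:gauss}
  \log\E e^{p\bar g_i+q\bar g_i^2}=\chi(q)+\frac{(G_i+p)^2}{2(1-2q)}-\frac{G_i^2}2.
\end{equation}
For mini-batch noise and $0\leq q<\frac12$, \eqref{eq:gauss} holds with $\leq$. For $q=0$ this is Hoeffding's lemma. For $q>0$, write $e^{q\bar g_i^2}$ as the average of $e^{\sqrt{2q}N\bar g_i}$ over a standard Gaussian $N$ and apply the case $q=0$.

Let $R=3(1+\sup_D|G|^2)\asymp\sigma^{-2}$ and
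\[
  w(u)=w_\kappa(u)+\frac18\int_0^u\min\{1,(x/R-1)_+\}\,dx.
\]
If $\sigma\kappa$ is small then $\kappa^2\leq R$, so $w_\kappa$ vanishes on $[R,\infty)$. The function $w$ is non-negative and convex, and $w(R)=0$. Its derivative is bounded, $\frac12$-H\"older, and equal to $\frac18$ on $[2R,\infty)$. Define
\[
  X_i=-\kappa'G_iP(u_i)\bar g_i+w'(u_i)(\bar g_i^2-u_i),\qquad\Hc_i(\theta,u)=\log\E e^{X_i}.
\]

\begin{lemma}\label{l:ham}
There is $c_\gamma>0$, independent of $\lambda$, such that the following holds if $\kappa\geq2$, $\sigma\kappa\leq c_\gamma$ and $\epsilon\leq1$. For all $\theta\in D$ and $u\in[0,\infty)^d$ we have $\Hc_i\leq\kappa^2$. If in addition $\gamma H\leq f(\theta)\leq(1-\gamma)H$, then $\sum_i\Hc_i\leq-1$.
\end{lemma}

\begin{proof}
Write $P=P(u_i)$ and $q=w'(u_i)$. For Gaussian noise, \eqref{eq:gauss} gives
\begin{equation}\label{eq:ham}
  \Hc_i=\chi(q)-qu_i-\frac{G_i^2}2\Bigl(1-\frac{(1-\kappa'P)^2}{1-2q}\Bigr).
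\end{equation}

Suppose first that $\kappa P<2$. Then $q\in[0,\frac18]$, so the right-hand side of \eqref{eq:ham} is an upper bound for both noises. We have $\chi(q)\leq\frac43q$, $(1-2q)^{-1}\leq1+\frac83q$ and $|1-\kappa'P|\leq1$. Also $q>0$ only if $u_i>R$. Hence
\begin{equation}\label{eq:large}
  \Hc_i\leq q\bigl(\tfrac43(1+G_i^2)-u_i\bigr)-\tfrac12G_i^2\kappa'P(2-\kappa'P)\leq-\tfrac12qu_i-\tfrac14\gamma\kappa PG_i^2.
\end{equation}

Suppose now that $\kappa P\geq2$. Then $1-2q=(\kappa P-1)^2$, $q\leq0$ and $-qu_i\leq\kappa^2/2$. We claim that
\begin{equation}\label{eq:small}
  \Hc_i\leq\kappa^2-\tfrac14\gamma G_i^2.
\end{equation}
For Gaussian noise this follows from \eqref{eq:ham} and $0\leq\kappa'P-1\leq(1-\gamma)(\kappa P-1)$.

For mini-batch noise let $x=\kappa'P\geq\frac12$. If $x\leq1$, we drop $q\bar g_i^2$, and Hoeffding's lemma gives $\Hc_i\leq\kappa^2/2-\frac38G_i^2$. If $x>1$, then $q\leq-4x^2$. Say $G_i\geq0$. The variable $-xG_i\bar g_i-4x^2\bar g_i^2$ is always at most $G_i^2/16$, and it is at most $-G_i^2/2$ when $\bar g_i\geq G_i/2$. The complementary event has probability at most $e^{-G_i^2/8}$. Hence $\Hc_i\leq\kappa^2/2+\log2-G_i^2/16$, and \eqref{eq:small} is proved.

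The first assertion follows. For the second, $\theta$ ranges in a compact subset of $D\setminus\{\theta_*\}$, so $|G_i|\geq c/\sigma$ for some $i$. If $u_i\leq2R$ then $P\geq c\sigma$, and otherwise $qu_i\geq c\sigma^{-2}$. For this $i$, \eqref{eq:large} and \eqref{eq:small} give $\Hc_i\leq\kappa^2-c\kappa/\sigma$. Thus $\sum_i\Hc_i\leq\kappa^2(d-c/(\sigma\kappa))\leq-1$ when $c_\gamma$ is small.
\end{proof}

We also need exponential moments of $u_k$. For $0\leq q\leq\frac14$ let $\bar\chi(q)=Rq$. For $q<0$ let $\bar\chi(q)=\chi(q)$ in the Gaussian case, and $\bar\chi(q)=-\log_+(\sqrt{|q|}/K)$ in the mini-batch case, where $K=2^dM\sqrt B$. Then, for $\theta\in D$ and $q\leq\frac14$,
\begin{equation}\label{eq:chibar}
  \log\E e^{q\bar g_i^2}\leq\bar\chi(q),\qquad q\leq\bar\chi(q).
\end{equation}
The first bound follows from \eqref{eq:gauss}, except for mini-batch noise and $q<0$. In that case it holds because $\bar g_i$ has a density bounded by $2^{d-1}M\sqrt B$. Put
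\[
  \bar\Lambda(q)=\int_0^\infty\bar\chi(qe^{-t})\,dt,\qquad
  \bar\Psi=\sup_{x\geq0}\bigl\{w(x)-xw'(x)+\bar\Lambda(w'(x))\bigr\}.
\]

\begin{proposition}\label{p:lower}
Under the conditions of Lemma~\ref{l:ham}, let $V_\kappa=\nu\bigl((1-2\gamma)\kappa'h-d\bar\Psi\bigr)$. Then, uniformly in $n\geq1$,
\[
  \Prob(T\leq n)\leq n\exp\bigl(-(V_\kappa-o_\delta(1))/\delta\bigr).
\]
In particular $V_-\geq V_\kappa$.
\end{proposition}

\begin{proof}
Let $T'\leq T$ be the exit time from $D'=\{\theta\in D:f<(1-\gamma)H\}$. Composing $\lambda f/\sigma$ with a cut-off, we obtain $F\in C^2(\R^d)$ which equals $\lambda f/\sigma$ on $D'$, is at least $(1-\gamma)h$ outside $D'$, and is constant outside $D$. Define $Z_k=e^{\nu Y_k}$, where
\[
  Y_k=\frac1\delta\Bigl(\kappa'F(\theta_k)+\sum_iw(u_{k,i})\Bigr)-\frac{\kappa'\hat\beta}\lambda\nabla F(\theta_k)\cdot\bigl(P(u_k)\odot\bar m_k\bigr)+A_*\sqrt\delta\,|\bar m_k|^2.
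\]
The constant $A_*>0$ is chosen below.

\emph{Step 1: drift.} Let $\theta_k\in D'$. By Taylor's formula and \eqref{eq:parts}, the increments of the two terms containing $F$ add up to $-\kappa'G(\theta_k)\cdot(P(u_k)\odot\bar g_k)$, with an error of at most $C_*\sqrt\delta(1+|\bar g_k|^2+|\bar m_k|^2)$. By \eqref{eq:m}, the increment of the last term of $Y_k$ absorbs the error in $|\bar m_k|^2$ if $A_*$ is large. Using also the convexity of $w$,
\[
  Y_{k+1}-Y_k\leq\sum_i\Bigl(-\kappa'G_iP(u_{k,i})\bar g_{k,i}+w'(u_{k+1,i})(\bar g_{k,i}^2-u_{k,i})\Bigr)+C_*\sqrt\delta(1+|\bar g_k|^2).
\]
For small $\delta$ the right-hand side is at most $C_*+|\bar g_k|^2/6$, because $w'\leq\frac18$ everywhere and $w'\geq0$ on $[R,\infty)$. It differs from $\sum_iX_i$ by at most $C_*\sqrt\delta(1+|\bar g_k|^3)$, because $w'$ is H\"older and $w'(u_{k+1,i})=w'(u_{k,i})$ when $u_{k,i}\geq4R$. Split the expectation according to whether $|\bar g_k|\leq\delta^{-1/8}$, and use \eqref{eq:holder}. This gives, uniformly in the state,
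\[
  \E[Z_{k+1}\mid\Fc_k]\leq\bigl(e^{\nu\sum_i\Hc_i}+o_\delta(1)\bigr)Z_k.
\]
By Lemma~\ref{l:ham}, for small $\delta$ the factor is at most $C_*$, and it is at most $1$ if $f(\theta_k)\geq\gamma H$. With $\Omega_k=\{k<T',\ f(\theta_k)<\gamma H\}$ we obtain
\begin{equation}\label{eq:stopped}
  \E Z_{T'\wedge n}\leq C_*\sum_{k<n}\E[Z_k;\Omega_k].
\end{equation}

\emph{Step 2: the bottom of the well.} On $\Omega_k$, Young's inequality and \eqref{eq:m} give
\[
  \delta Y_k\leq\kappa'\gamma h+\sum_i\bigl(w(u_{k,i})+C_*\sqrt\delta\,u_{k,i}\bigr)+C_*\sqrt\delta.
\]
Moreover $u_{k,i}/\delta=\sum_{l<k}(1-\delta)^l\bar g_{k-1-l,i}^2+\sum_{l\geq k}(1-\delta)^l$. For $q_1,\dots,q_d\leq\frac14$, successive conditioning with \eqref{eq:holder} and \eqref{eq:chibar} yields
\[
  \delta\log\E\bigl[e^{\frac\nu\delta\sum_iq_iu_{k,i}};k<T'\bigr]\leq\nu\sum_i\delta\sum_{l\geq0}\bar\chi\bigl(q_i(1-\delta)^l\bigr)=\nu\sum_i\bar\Lambda(q_i)+o_\delta(1).
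\]
This is uniform in $k$ and locally uniform in the $q_i$. The function $w$ is convex, Lipschitz and affine on $[2R,\infty)$. Up to an arbitrarily small additive constant, it is therefore bounded above by the maximum of finitely many of its tangents. Summing over the choices of one tangent for each coordinate, we get
\begin{equation}\label{eq:bottom}
  \delta\log\sup_k\E[Z_k;\Omega_k]\leq\nu(\kappa'\gamma h+d\bar\Psi)+o_\delta(1).
\end{equation}

\emph{Step 3: exit.} We have $w\geq0$ and $A_*\sqrt\delta|\bar m|^2-C_*|\bar m|\geq-C_*/\sqrt\delta$. Hence $\delta Y_{T'}\geq\kappa'(1-\gamma)h-C_*\sqrt\delta$. The tail bound follows from \eqref{eq:stopped}, \eqref{eq:bottom} and Markov's inequality. If $V_\kappa>0$, take the largest $n$ for which this bound is at most $\frac12$. Then $\E T\geq n/2$, so $V_-\geq V_\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{t:batch}, \ref{t:one} and~\ref{t:dim}]
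We estimate $\bar\Psi$. Let $\ell$ be the tangent of $w$ at $x$ and $q$ its slope, so that the quantity to be bounded is $\ell(0)+\bar\Lambda(q)$. If $q\geq0$, it equals $\ell(R)\leq w(R)=0$. Assume from now on that $q<0$.

\emph{Gaussian noise.} With $a=\Lambda'(q)\in(0,1)$,
\[
  \ell(0)+\Lambda(q)=\ell(a)-U(a)\leq w_\kappa(a)-U(a).
\]
So $\bar\Psi\leq\Psi(\kappa)$. Take the $\kappa$ that Lemma~\ref{l:dual} associates with $(1-3\gamma)h/d$. Then $\sigma\kappa\to0$ uniformly in $\lambda\leq\lambda_0$. Proposition~\ref{p:lower} and \eqref{eq:scaling} give
\[
  V_-\geq V_\kappa\geq d\,\Phi\bigl((1-3\gamma)h/d,\rho\bigr)\geq(1-3\gamma)^2\,d\,\Phi(h/d,\rho).
\]
As $\gamma$ is arbitrary, this proves the general lower bound. In case (2) of Theorem~\ref{t:dim}, $T$ is the minimum of $d$ one-dimensional exit times, each with a barrier at least $H$. Adding their tail bounds gives $V_-\geq(1-o(1))\Phi(h,\rho)$.

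\emph{Mini-batch noise.} Here $\bar\Lambda(q)=-\log_+^2(\sqrt{|q|}/K)$. Let $t=\log(\kappa P(x)/2)$, so that $0<t\leq\log(\kappa/\rho)$. By \eqref{eq:I2}, $w(x)\leq\kappa^2t$, and we know that $-xq\leq\kappa^2/2$. If $t\geq\log2$, then $\sqrt{|q|}\geq e^t$. Since $K\geq2$, in all cases
\[
  \ell(0)+\bar\Lambda(q)\leq\kappa^2(1+t)-(t-\log K)_+^2\leq\kappa^2\Bigl(1+\min\Bigl\{\log\frac\kappa\rho,\ \log K+\frac{\kappa^2}4\Bigr\}\Bigr).
\]
Take $\kappa=c_1h/y_*$ with $c_1=1/(32d)$. Then $\kappa\to\infty$ and $\sigma\kappa\to0$. If $y_*=L$, then $\log(\kappa/\rho)\leq y_*$. Otherwise $\kappa^2=8c_1^2y_*$ and $\log K=o(y_*)$. In both cases $\bar\Psi\leq2\kappa^2y_*$ eventually, and
\[
  V_-\geq\frac1d\Bigl(\frac{c_1}8-2dc_1^2\Bigr)\frac{h^2}{y_*}=\frac{c_1}{16d}\,\frac{h^2}{y_*}.
\]
By \eqref{eq:Phiinf} this has the required order.
\end{proof}

\subsection{Upper bounds for Gaussian noise}

A \emph{controlled path} is a solution of \eqref{eq:control} on a bounded interval, where $\mu$ and $s$ are bounded and piecewise continuous and the $s_i$ are bounded below by a positive constant.

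\begin{proposition}\label{p:upper}
Let Assumption~\ref{a:gauss} hold. If a controlled path of cost $J$ starts at $(\theta_*,\one)$ and ends with $\theta\notin\bar D$, then $V_+\leq J$.
\end{proposition}

\begin{proof}
Changing $f$ outside a large ball, we may assume that $\nabla f$ is bounded and Lipschitz. Fix $\gamma>0$.

\emph{Step 1: tilted dynamics.} Given deterministic controls $\zeta$ and $s$, let the $\xi_k$ be independent Gaussians with mean $\zeta(k\delta)$ and covariance $\operatorname{diag}s(k\delta)$. On a bounded time interval, the relative entropy of this law with respect to the original one is
\[
  \frac1\delta\Bigl(\int\bigl(\tfrac12|\zeta|^2+\textstyle\sum_ij(s_i)\bigr)\,dt+o_\delta(1)\Bigr).
\]
For bounded initial data, all moments of $\bar g_k$, $\bar m_k$ and $u_k$ are bounded. By \eqref{eq:parts} and summation by parts, replacing $P(u_{k+\iota})\odot\bar m_{k+1}$ by $P(u_k)\odot\bar g_k$ in the summed equation for $\theta$ makes an error of at most $C_*\sqrt\delta$ in mean. The martingale parts of the equations for $\theta$ and $u$ have variance at most $C_*\delta$. As in the usual ODE method, the interpolations of $(\theta_k,u_k)$ are therefore tight, and their limit points solve \eqref{eq:control} with $\mu=G(\theta)+\zeta$.

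Solutions of this equation are unique and depend continuously on the initial point. This remains true if some $u_i(0)=0$, because $u_i(t)\geq t/C_*$ for small $t$, so the Lipschitz constant of $P$ along solutions is integrable in time.

\emph{Step 2: exit from a compact set.} Let $\mathcal K$ be a compact set of states $(\theta,u,\bar m)$ with $\theta\in\bar D$. We claim that from each of its points some control of cost at most $J+\gamma$ leads out of $\bar D$.

Begin with $\zeta=0$ and $s=\one$, which costs nothing. If the solution never leaves $\bar D$, then $u$ is bounded and $\int_0^\infty|\nabla f(\theta)|^2dt<\infty$. Hence $\nabla f(\theta(t))\to0$ and $u(t)\to\one$, and $\theta(t)$ accumulates at a critical point in $\bar D$. If this point is $\theta_*$, wait until the solution is close to $(\theta_*,\one)$ and then use the controls $(\zeta,s)$ of the given path. Otherwise it lies on $\partial D$, and a short segment at unit speed leads out of $\bar D$ at a cost below $\gamma$. This proves the claim.

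Each control also works for nearby initial points, so finitely many suffice, all of duration at most some $S\geq1$. Let $n=\lceil S/\delta\rceil$. Under the corresponding tilted law $\mathbb Q$, the event $E=\{T\leq n\}$ has probability tending to one, uniformly on $\mathcal K$. The entropy inequality $\mathbb Q(E)\log(1/\Prob(E))\leq\operatorname{Ent}(\mathbb Q|\Prob)+\log2$ gives
\[
  p:=\inf_{\mathcal K}\Prob(T\leq n)\geq\exp\bigl(-(J+\gamma+o_\delta(1))/\delta\bigr).
\]

\emph{Step 3: repeated attempts.} The quantity $N_k=\sum_iu_{k,i}+|\bar m_k|^2$ satisfies $\E[N_{k+n}\mid\Fc_k]\leq\frac12N_k+C_*$ for small $\delta$. Take $R_*\geq\max\{N_0,2C_*+2\}$. By Foster's criterion, the chain observed every $n$ steps returns to $\{N\leq R_*\}$ in a mean time bounded uniformly in $\delta$. Apply Step 2 with $\mathcal K=\{\theta\in\bar D,\ N\leq R_*\}$. Each return before $T$ is followed by an exit within $n$ steps with probability at least $p$. Hence $\E T\leq C_*n/p$.
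\end{proof}

\begin{lemma}\label{l:quiet}
For $a\in(0,1]^d$ there are controlled paths from $(\theta_*,\one)$ to $(\theta_*,a)$ whose cost is arbitrarily close to $\sum_iU(a_i)$.
\end{lemma}

\begin{proof}
On $[0,S]$ take $\mu=0$ and $s_i(t)=(1-2q_ie^{t-S})^{-1}$, with $q_i\leq0$. Then $j(s_i)=q_ie^{t-S}s_i-\chi(q_ie^{t-S})$. As $S\to\infty$, locally uniformly in $q_i$, we have $u_i(S)\to\Lambda'(q_i)$ and
\[
  \int_0^Sj(s_i)\,dt\to q_i\Lambda'(q_i)-\Lambda(q_i)=U(\Lambda'(q_i)).
\]
For large $S$, the intermediate value theorem gives bounded $q_i$ with $u_i(S)=a_i$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:one}]
Every component of $\{\theta\in D:f<H\}$ contains a critical point, so this set is an interval. One of its endpoints, say the right one $\bar\theta$, lies on $\partial D$, and $f$ increases from $0$ to $H$ on $[\theta_*,\bar\theta]$. Given $\gamma>0$, choose $\theta'\notin\bar D$ close to $\bar\theta$ and $\gamma'>0$ small, depending only on $f$, $D$ and $\gamma$, so that
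\[
  \hat G=\frac{|f'|+\gamma'}\sigma\qquad\text{satisfies}\qquad\hat h:=\lambda\int_{\theta_*}^{\theta'}\hat G\,d\theta\leq(1+\gamma)h.
\]
Let $\kappa,a,b$ be associated with $\hat h$ by Lemma~\ref{l:dual}. Bring $u$ to $a$ by Lemma~\ref{l:quiet}. Then use, until $u=b$, the controls
\[
  s=u,\qquad\mu=-\frac{\hat G(\theta)}{\kappa P(u)-1}.
\]
We have $\dot u=\mu^2$ and $\lambda\hat G\dot\theta=P(\kappa P-1)\dot u$. Since $\hat h=\kappa I_2-I_1$, the path ends at $\theta'$.

Next, $|\mu-G|\leq|\mu|+\hat G=\kappa P|\mu|$, so $\frac12\int|\mu-G|^2dt\leq\frac12\kappa^2I_2$. The burst lasts $\int_a^b\mu^{-2}du\leq(\sigma/\gamma')^2\kappa^2I_2$, and during it $j(u)\leq\frac12(b+\log(1/a))\leq\kappa^2$. Proposition~\ref{p:upper} and \eqref{eq:scaling} give
\[
  V_+\leq\bigl(1+2(\sigma\kappa/\gamma')^2\bigr)\Phi(\hat h,\rho)\leq(1+o(1))(1+\gamma)^2\Phi(h,\rho),
\]
uniformly in $\lambda\leq\lambda_0$.
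\end{proof}

In higher dimension we use one more observation: a coordinate whose second momentum is large hardly moves, so it can be frozen at negligible cost.

\begin{lemma}\label{l:stairs}
Let $\psi:[0,S]\to\R^d$ be piecewise $C^1$, with $\psi(0)=\theta_*$ and $\psi(S)\notin\bar D$. Let $t_i\in[0,S]$ be such that $\psi_i$ is constant on $[t_i,S]$, and set
\[
  A=\sum_i\int_0^{t_i}\partial_if(\psi)^2\,dt,\qquad E_i=\int_0^S\dot\psi_i^2\,dt,\qquad\bar E=\max_iE_i,\qquad p_i=E_i/\bar E.
\]
If $y\leq y_*$ and $y\to\infty$, then
\[
  V_+\leq y^2\sum_ip_i^2+\frac{\lambda^2A\bar E}{4\sigma^2y}+o\Bigl(\frac{h^2}y\Bigr).
\]
\end{lemma}

\begin{proof}
Note that $y^2\leq h^2/y$. Put
\[
  \sqrt{a_i}=\min\{1,he^{-p_iy}\},\qquad b=h^2y^{-3/2}\geq h,\qquad\omega=\frac{2y-\sqrt y}{\lambda^2\bar E}.
\]
By Lemma~\ref{l:quiet} and \eqref{eq:Uasy}, we can reach $(\theta_*,a)$ at a cost of at most $y^2\sum_ip_i^2+o(y^2)$. Restart the clock and continue on $[0,S/\omega]$ as follows.

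While $\omega t\leq t_i$, take $s_i=u_i$ and $\mu_i=-\lambda\omega\dot\psi_i(\omega t)/P(u_i)$. Then $\theta_i(t)=\psi_i(\omega t)$ and $\dot u_i=\mu_i^2$, so
\[
  I_2(a_i,u_i(t))=\lambda^2\int_0^t\dot\theta_i^2\leq p_i(2y-\sqrt y).
\]
Since $\rho\leq he^{-y}$, \eqref{eq:I2} gives $I_2(a_i,b)\geq2p_iy-O(\log y)$. Hence $u_i\leq b$ during this period (trivially so if $p_i=0$), and the integral of $\mu_i^2$ over it is at most $b=o(h^2/y)$.

When $\omega t>t_i$, take $\mu_i=G_i(\theta)$ and $s_i=u_i+\omega b$. As long as $\theta$ stays within distance $1$ of the range of $\psi$, we have $|G|\leq Ch$ and
\[
  b(\omega t-t_i)\leq u_i\leq Ch^2/y.
\]
So $\theta_i$ moves by at most $Ch/(\omega\sqrt b)\leq Cy^{-1/4}$ during this period. It follows that $\theta(t)=\psi(\omega t)+o(1)$ uniformly, and the path ends outside $\bar D$.

Only the first period contributes to $\frac12\int|\mu-G|^2$, which therefore equals $A/(2\sigma^2\omega)+o(h^2/y)$. Finally $j(s_i)\leq C(h^2/y+yb+y)$, so $\int j(s_i)\,dt\leq C(h^2/y^2+b+1)=o(h^2/y)$. We conclude by Proposition~\ref{p:upper}.
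\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:dim}]
Fix $\gamma>0$. Choose a point of $\{\theta\in D:f<H\}$ very close to $\partial D$. Its gradient flow stays in a compact subset of $D$ and converges to $\theta_*$. Reverse a long piece of this flow, and add short unit speed segments at both ends. This gives a path $\psi$ as in Lemma~\ref{l:stairs}, with all $t_i=S$, such that $A\leq H+\gamma$ and $\sum_iE_i\leq H+\gamma$. With $y=y_*\bar E/\sum_iE_i$, the lemma gives
\[
  V_+\leq y_*^2+(1+\gamma/H)^2\frac{h^2}{4y_*}+o(\Phi_\infty).
\]
By Proposition~\ref{p:regimes} this proves the general upper bound, and completes case (2).

In case (1), start at $\theta_*$ with the set of active coordinates $\mathcal I=\{1,\dots,d\}$, and repeat the following until $\mathcal I$ is empty. Move the active coordinates along a very short unit speed segment, so that the partial gradient $\nabla_{\mathcal I}f$ does not vanish. Then follow the ascent $\dot\psi_{\mathcal I}=\nabla_{\mathcal I}f(\psi)$. Stop when, for some active $i$, the integral of $\partial_if(\psi)^2$ over all ascents so far reaches $(H+\gamma)/d$. Call this time $t_i$ and remove $i$ from $\mathcal I$.

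By convexity $|\nabla_{\mathcal I}f|$ does not decrease during an ascent, so each one ends in finite time. Over all ascents $f$ gains exactly $H+\gamma$. If the segments are short enough, the path ends outside $\bar D$, with $A\leq H+2\gamma$ and $\bar E\leq(H+2\gamma)/d$. Lemma~\ref{l:stairs} with $y=\min\{L-\log d,\frac12(h/d)^{2/3}\}$ gives
\[
  V_+\leq(1+o(1))(1+2\gamma/H)^2\,d\Bigl(y^2+\frac{(h/d)^2}{4y}\Bigr).
\]
By Proposition~\ref{p:regimes}, applied with $H/d$ in place of $H$, the last bracket is asymptotic to $\Phi(h/d,\rho)$.
\end{proof}

\subsection{The upper bound for mini-batch noise}

Here we use the original variables.

\begin{lemma}\label{l:density}
Let Assumption~\ref{a:batch} hold, let $B$ be large, and let $g$ be the gradient sampled at $\theta\in D$.
\begin{enumerate}
\item The first coordinate of $g$ has density at least $e^{-CB}$ on $[-\frac1{2M},\frac1{2M}]$.
\item If $|\nabla f(\theta)|\leq B^{-1/2}$, then $g$ has density at least $1$ on $[-1/B,1/B]^d$.
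\end{enumerate}
\end{lemma}

\begin{proof}
Let $|x|\leq\frac1{2M}$. The first marginal of $p_\theta$ dominates $c$ times the uniform density on the interval of length $1/M$ centred at $x$. The average of $B$ such uniform variables has a symmetric unimodal density on that interval, whose value at $x$ is thus at least $M$. This proves (1).

For (2), write $p_\theta$ as a mixture in which the uniform law on $[-1/M,1/M]^d$ has a fixed weight $c_0>0$. Let $N$ be the number of samples drawn from this component, $S_1$ their sum, and $S_2$ the sum of the other samples. Then $S_2$ has mean $B\nabla f(\theta)$ and total variance at most $dB$. With probability at least $\frac12$ we have $N\geq c_0B/2$ and $|S_2|\leq C\sqrt B$. Given such $N$ and $S_2$, the local central limit theorem for the uniform law shows that $S_1$ has density at least $cB^{-d/2}$ on the ball of radius $2C\sqrt B$. So $g=(S_1+S_2)/B$ has density at least $cB^{d/2}$ on the stated cube.
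\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:batch}]
Write $y=y_*$, so that $y^3\leq CB$ and $\epsilon\leq Ce^{-y}$. Up to time $T$, all coordinates of $m_k$ and $v_k$ are bounded by $1$ in absolute value. We show that, from every such state with $\theta\in D$, an exit occurs within $C_*/\delta$ steps with probability at least $\frac12\exp(-CB/(y\delta))$. The Markov property then gives $V_+\leq CB/y$, which is the claim by \eqref{eq:Phiinf}. We describe three consecutive phases. If an exit occurs during one of them, nothing more is required.

\emph{Relaxation.} As in Step 1 of Proposition~\ref{p:upper}, the limit points of the dynamics solve
\[
  \lambda\dot\theta=-\nabla f\odot(\sqrt v+\epsilon)^{-1},\qquad\dot v_i=(\partial_if)^2+\Sigma_{ii}(\theta)/B-v_i,
\]
where $\Sigma(\theta)$ is the covariance of $p_\theta$ and $\Sigma_{ii}\geq c$. Thus $f$ decreases at rate at least $|\nabla f|^2/(2\lambda)$, and $v_i\geq c/B$ after time $1$. Hence, for small $\delta$ and uniformly in the initial state, the following has probability at least $\frac12$: within $C_*/\delta$ steps the algorithm exits, or reaches a state with $|\nabla f|\leq1/B$ and $\min_iv_i\geq c/B$.

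\emph{Quiet phase.} Let $r=e^{-2y}B^{-2}$. Require that $g_k\in[-r,r]^d$ for the next $\lceil2y/\delta\rceil$ steps. Meanwhile $v_i\geq ce^{-2y}/B$, so $\theta$ moves by at most $Cyre^y\sqrt B+o_\delta(1)\leq1/B$. Therefore Lemma~\ref{l:density}(2) applies at each step, and each requirement has conditional probability at least $r^d$. The whole phase has probability at least
\[
  \exp\bigl(-Cy(y+\log B)/\delta\bigr)\geq\exp\bigl(-CB/(y\delta)\bigr).
\]
At its end $v_i\leq2e^{-2y}$ and $|m_i|\leq2r$.

\emph{Burst.} Restart the clock. With $c_1>0$ to be chosen, let
\[
  \omega=c_1y^2,\qquad S=\frac y{2\omega},\qquad\alpha_k=e^{\omega k\delta-y}.
\]
For $k\delta\leq S$ we have $\alpha_k\leq e^{-y/2}$, and we require that $g_{k,1}\in[-2\alpha_k,-\alpha_k]$. By Lemma~\ref{l:density}(1), each requirement has conditional probability at least $e^{-CB-y}$. So the phase has probability at least $\exp(-CB/(c_1y\delta))$. On this event, for small $\delta$,
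\[
  m_{k+1,1}\leq-\tfrac12(1-\beta_1)\alpha_k,\qquad v_{k+\iota,1}\leq2e^{-2y}+3\alpha_k^2/\omega.
\]
For $k\delta\geq S/2$ we have $\alpha_k\geq e^{-3y/4}$, and hence $\sqrt{v_{k+\iota,1}}+\epsilon\leq2\alpha_k/\sqrt\omega$. Each of these steps increases the first coordinate of $\theta$ by at least $\frac14\eta(1-\beta_1)\sqrt\omega$. The total increase is at least $(1-\beta_1)/(16\lambda\sqrt{c_1})-o_\delta(1)$. This exceeds the diameter of $D$ if $c_1$ is small.
\end{proof}

\subsection{The continuous equations}

\begin{proof}[Proof of Theorem~\ref{t:sde}]
Here $\delta=\eta$ and $h=H\sqrt B$. As in the proof of Theorem~\ref{t:one}, assume that $f$ increases from $0$ to $H$ on $[\theta_*,\bar\theta]$, with $\bar\theta\in\partial D$.

\emph{Equation \eqref{eq:sde2}.} Give $\sqrt\delta\,W$ and $\sqrt\delta\,W'$ deterministic drifts $\zeta$ and $\zeta'$. By Girsanov's theorem, the relative entropy is $\delta^{-1}$ times the cost $\frac12\int(\zeta^2+\zeta'^2)\,dt$. The small noise limit is
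\[
  \dot\theta=-\tilde P(u)(G-\zeta),\qquad\dot u=G^2+1-u-2G\zeta+\sqrt2\,\zeta',
\]
where $\tilde P(u)=P(\phi(\sigma^2u)/\sigma^2)$. Note that $\tilde P\geq1/(2\rho)$ for $u\leq0$. Steps 2 and 3 of Proposition~\ref{p:upper} apply to this system, with $N=u^2$. So it suffices to exhibit a cheap path.

First take $\zeta=0$ and $\zeta'$ proportional to $e^t$ on $[0,S]$. This brings $u$ from $1$ to $0$ at the cost $\frac12(1-e^{-2S})^{-1}$, which tends to $\frac12$ as $S\to\infty$. Then take $\zeta=2G+1$ and $\zeta'=-1/\sqrt2$. On $[\theta_*,\bar\theta]$ we have $G\geq0$, so $\dot u\leq-u$ and $u$ stays non-positive. Hence $\dot\theta\geq(G+1)/(2\rho)$. The cost per unit time is at most $2(G+1)^2$, so reaching $\bar\theta$ costs at most
\[
  4\rho\int_{\theta_*}^{\bar\theta}(G+1)\,d\theta\leq4\rho(h+\operatorname{diam}D)=O(\epsilon B).
\]
An arbitrarily short continuation leads out of $\bar D$.

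\emph{Equation \eqref{eq:sde1}.} Before the exit, $1\leq u_t\leq R$. Let $\kappa=h/(2\log h)$, so that $\sigma\kappa\to0$. Let $\kappa'=(1-\gamma)\kappa$ and
\[
  Z_t=\exp\bigl(\delta^{-1}(\kappa'f(\theta_t)/\sigma+w_\kappa(u_t))\bigr).
\]
Since $u$ has finite variation, It\^o's formula applies. With $q=w_\kappa'(u)$, the drift of $Z$ is
\[
  \frac Z\delta\Bigl(q(1-u)-\frac{G^2}2\bigl(1-2q-(1-\kappa'P)^2\bigr)+o_\delta(1)\Bigr).
\]
Apart from the term $o_\delta(1)$, the bracket is at most $\kappa^2/2-\gamma G^2/2$ if $\kappa P\geq2$, and at most $-\gamma\kappa PG^2/4$ otherwise. As in Lemma~\ref{l:ham}, it is therefore negative where $\gamma H\leq f\leq(1-\gamma)H$. Where $f<\gamma H$, the drift is at most $C_*\delta^{-1}\exp((\kappa'\gamma h+w_\kappa(1))/\delta)$. Stopping when $f=(1-\gamma)H$ and using Markov's inequality as in Proposition~\ref{p:lower}, we get
\[
  V^{(1)}_-\geq(1-3\gamma)\kappa h-w_\kappa(1).
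\]
By \eqref{eq:I2}, $w_\kappa(1)\leq\kappa^2\log h$. Hence $V^{(1)}_-\geq(1-6\gamma)h^2/(4\log h)$, which gives the second bound.

The two consequences follow from $V_\pm\asymp B^{2/3}+B/\log(1/\epsilon)$, which holds by Theorem~\ref{t:one} and Proposition~\ref{p:regimes}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, \emph{What is the long-run distribution of stochastic gradient descent? A large deviations analysis}, ICML, 2024.

\bibitem{CRT} L. Callisti, M. Romito and F. Triggiano, \emph{Effective continuous equations for adaptive SGD: a stochastic analysis view}, arXiv:2509.21614, 2025.

\bibitem{CLI} E. M. Compagnoni, T. Liu, R. Islamov, F. N. Proske, A. Orvieto and A. Lucchi, \emph{Adaptive methods through the lens of SDEs: theoretical insights on the role of noise}, arXiv:2411.15958, 2024.

\bibitem{DBBU} A. D\'efossez, L. Bottou, F. Bach and N. Usunier, \emph{A simple convergence proof of Adam and Adagrad}, Transactions on Machine Learning Research, 2022.

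\bibitem{DJ} S. Dereich and A. Jentzen, \emph{Convergence rates for the RMSprop optimizer with full control of the hyperparameters}, arXiv:2608.30382, 2026.

\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{GH} B. Gess and D. Heydecker, \emph{Large spikes in stochastic gradient descent: a large-deviations view}, arXiv:2603.10079, 2026.

\bibitem{HZXH} W. Hu, Z. Zhu, H. Xiong and J. Huan, \emph{Quasi-potential as an implicit regularizer for the loss function in the stochastic gradient descent}, arXiv:1901.06054, 2019.

\bibitem{KB} D. P. Kingma and J. Ba, \emph{Adam: a method for stochastic optimization}, ICLR, 2015.

\bibitem{LTE} Q. Li, C. Tai and W. E, \emph{Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations}, J. Mach. Learn. Res. 20, 2019.

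\bibitem{MWE} C. Ma, L. Wu and W. E, \emph{A qualitative study of the dynamic behavior for adaptive gradient algorithms}, arXiv:2009.06125, 2020.

\bibitem{MLPA} S. Malladi, K. Lyu, A. Panigrahi and S. Arora, \emph{On the SDEs and scaling rules for adaptive gradient algorithms}, NeurIPS, 2022.

\bibitem{TH} T. Tieleman and G. Hinton, \emph{Lecture 6.5, RMSprop}, Coursera: Neural Networks for Machine Learning, 2012.

\bibitem{XWZSS} Z. Xie, X. Wang, H. Zhang, I. Sato and M. Sugiyama, \emph{Adaptive inertia: disentangling the effects of adaptive learning rate and momentum}, ICML, 2022.

\bibitem{ZFM} P. Zhou, J. Feng, C. Ma, C. Xiong, S. Hoi and W. E, \emph{Towards theoretically understanding why SGD generalizes better than Adam in deep learning}, NeurIPS, 2020.

\end{thebibliography}
\end{document}
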